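\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\mo}{\mathfrak{o}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Stone theorem for vertex nomination\\ in random dot product graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vertex nomination scheme searches one network for the counterpart of a given vertex of another, and it succeeds at level $k$ if the counterpart is among its first $k$ nominees. Lyzinski, Levin and Priebe showed that no rule attains the Bayes error in all models, and they suggested that random dot product graphs should behave better. We construct a single unseeded rule that attains the Bayes error at every diverging sequence of levels, however slowly it grows, for every pair of finite-dimensional generalized random dot product graphs with shared i.i.d.\ latent positions and edge probabilities bounded away from $0$ and $1$. The rule is not told the dimension, the latent distribution, the two link matrices or the edge correlation. The latent distribution may be discrete, singular or symmetric, and the correlation may vary in sign or vanish. The condition on the levels is sharp: in each dimension $d\ge3$, no rule attains the Bayes error for all latent distributions at any fixed level.
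\end{abstract}

\section{Introduction}

Many questions about pairs of networks reduce to a search. We know a vertex $v^*$ of a graph $G_1$, and we want to find the same entity in a graph $G_2$ whose labels are hidden. In vertex nomination (VN) the answer is a ranked list of the vertices of $G_2$, of which the user inspects the first $k$.

Lyzinski, Levin and Priebe \cite{LLP} gave this task a decision theory modeled on classification. They defined the level-$k$ Bayes error, called a rule consistent if it attains that error asymptotically, and proved that no rule is consistent in all models when $k$ is sublinear. Consistency classes of rules were studied further in \cite{Agt}. The central problem left in \cite[Sections 4.1 and 5]{LLP} is to find large families of models on which one rule is consistent. The authors singled out independent or correlated pairs of random dot product graphs, in which each vertex is a noisy sample from a fixed latent distribution. They expected consistency there if the vertices of interest are suitably separated from the others.

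In this paper we show that no separation is needed, and that the length of the list is what matters:

\begin{quote}
\emph{One rule attains the level-$k_n$ Bayes error for all finite-dimensional dot product pairs if and only if $k_n\to\infty$.}
\end{quote}

Consistent estimation of latent positions is far from sufficient for this. A position can be estimated to accuracy $n^{-1/2}$, and many vertices may lie that close to $v^*$. The Bayes error can then be strictly between $0$ and $1$, and it depends on the shape of the latent distribution at scale $n^{-1/2}$. We must learn that shape without any regularity assumption. We must also align two embeddings to accuracy $o(n^{-1/2})$, without seeds, even when the latent distribution is invariant under a group of rotations. Finally, we must show that the Bayes scheme gains nothing from the rest of its posterior on $n!$ correspondences.

The rest of this section reviews related work and fixes the model. Section~\ref{sec:VN} recalls the VN framework, Section~\ref{sec:rule} defines the rule, and Section~\ref{sec:cons} states the results. Section~\ref{sec:disc} discusses what remains open. Proofs are collected in the appendices.

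\subsection{Connections to graph matching and empirical Bayes}

The closest nomination schemes embed both graphs spectrally, align the embeddings, and rank by a fitted Gaussian mixture \cite{Agt} or a regularized transport plan \cite{Zheng}. Zheng et al.\ \cite{Zheng} give accuracy guarantees for correlated generalized random dot product graphs. Qi et al.\ \cite{Qi} obtain perfect matching without edge correlation, using seeds and a bound on the latent mass of small balls. We know of no earlier rule shown to attain the Bayes error for every latent distribution.

Our rule borrows several ideas. The efficient embedding is a version of the one-step estimator of Xie and Xu \cite{XX}. Zhang \cite{Zhang} aligns unseeded embeddings by matching transforms of their empirical distributions, which determines the alignment up to the symmetries of the latent distribution. We use a kernel discrepancy \cite{Gretton} in the same way, and show that sampling fluctuations resolve all such symmetries. Centering two graphs before matching them on edge correlation is from \cite{LS}.

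The ranking step is empirical Bayes in the sense of Robbins \cite{Robbins}. Lemma~\ref{lem:switch} below plays the part that comparisons of permutation-invariant and separable rules play in compound decision theory \cite{HR,GR,HNW}. Posterior marginals for matching noisy point clouds under a known model are studied in \cite{FWY}.

\subsection{Universal consistency in classical pattern recognition}

Stone \cite{Stone} proved that nearest neighbor classifiers in $\R^d$ attain the Bayes error for every distribution, provided that the number of neighbors diverges and is $o(n)$. His proof replaces regularity of the distribution by a covering argument, which limits how often one sample point can serve as a neighbor of the others; see \cite{DGL} for its many variants. Inequality \eqref{eq:cover} below is an argument of that type.

In our setting the length of the list takes the place of the number of neighbors. If boundedly many vertices resemble $v^*$, a diverging list holds them all. If many do, they form a training sample from which the optimal ranking can be learned.

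\subsection{Notation and background}

\subsubsection{Notation}

A prime marks an object belonging to the second graph. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for an operator or Hilbert space norm, and $\|Z\|_4=(\tr Z^4)^{1/4}$ for symmetric $Z$. The density of $N(0,\Sigma)$ is $\varphi_\Sigma$, and $\upsilon(p)=p(1-p)$. A quantity is $\tO(b_n)$ if its maximum over all vertex indices is $O_P(b_n\log^Cn)$ for some $C$. Constants may depend on the model.

\subsubsection{Random dot product graphs}

Our model combines generalized random dot product graphs \cite{YS,RD}, a link matrix for each graph as in \cite{Arroyo}, and general edge correlation.

\begin{definition}[Dot product pair]\label{def:model}
Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $[0,1]$, and let $X_i\in\R^d$ be a fixed measurable function of $U_i$. Suppose that the law $F$ of $X_i$ has compact support $K$ spanning $\R^d$. Let $\Lambda,\Lambda'$ be invertible symmetric matrices such that $x^\top\Lambda y$ and $x^\top\Lambda'y$ lie in $(0,1)$ for all $x,y\in K$. Graphs $G_1,G_2$ on $[n]$, with hollow adjacency matrices $A,A'$, form a \emph{dot product pair} if, given $U=(U_i)$,
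\begin{itemize}
\item[i.] the pairs $(A_{ij},A'_{ij})$, $i<j$, are independent;
\item[ii.] $A_{ij}$ and $A'_{ij}$ are Bernoulli with means $P_{ij}=X_i^\top\Lambda X_j$ and $P'_{ij}=X_i^\top\Lambda'X_j$;
\item[iii.] their covariance is $c(U_i,U_j)$, for a symmetric measurable function $c$.
\end{itemize}
The parameters do not depend on $n$. We write $\mathfrak F_d$ for the family of these models in dimension $d$, and $\mathfrak F=\bigcup_d\mathfrak F_d$.
\end{definition}

The family contains stochastic block models with i.i.d.\ labels and their degree-corrected and mixed membership versions. We will return to two examples.

\begin{example}[Rank one]\label{ex:one}
Let $d=1$, $\Lambda=\Lambda'=1$ and $c=0$, and let $F$ have a continuous positive density $f$ on a closed subinterval of $(0,1)$.
\end{example}

\begin{example}[Two blocks]\label{ex:two}
Let $F$ be uniform on the two standard basis vectors of $\R^2$, let $c=0$, and let $\Lambda=\left(\begin{smallmatrix}p_1&q\\q&p_2\end{smallmatrix}\right)$ with entries in $(0,1)$, $p_1\ne p_2$ and $p_1p_2\neq q^2$. In Case 1, $\Lambda'=\Lambda$. In Case 2, $\Lambda'$ is obtained by exchanging $p_1$ and $p_2$.
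\end{example}

\subsubsection{Correlation across networks}

Call vertex $i$ \emph{free} if $c(U_i,\cdot)=0$ almost everywhere, and \emph{correlated} otherwise. Let $V_0\subset[n]$ be the set of free vertices. Almost surely, $c(U_i,U_j)=0$ whenever $i\in V_0$ and $j\ne i$. Both kinds of vertices may occur in one model, and the kind of a vertex need not be determined by its position $X_i$.

\section{Vertex nomination and Bayes error}\label{sec:VN}

We follow \cite{LLP}. The vertices of $G_2$ are relabeled by an unknown bijection $\mo$, the obfuscating function. A \emph{VN scheme} $\Phi$ maps $(G_1,\mo(G_2),v^*)$ to an ordering of the vertices of $\mo(G_2)$. It must be label-independent: the set of ranks given to each automorphism orbit of $G_2$ does not depend on $\mo$. A \emph{rule} is a sequence $(\Phi_n)$ of schemes.

\begin{definition}[Error and consistency \cite{LLP}]
The level-$k$ error $L_k(\Phi)$ is the probability that $\mo(v^*)$ has rank greater than $k$. The Bayes error $L_k^*$ is its minimum over all schemes, including those that depend on the model. A rule is \emph{level-$(k_n)$ consistent} for a model if $L_{k_n}(\Phi_n)-L^*_{k_n}\to0$. A family of models is \emph{level-$(k_n)$ globally consistent} if one rule is level-$(k_n)$ consistent for all its members.
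\end{definition}

\begin{remark}\label{rem:labels}
Both graphs of a dot product pair are asymmetric with probability tending to one. Indeed, given $U$, a permutation moving $m$ vertices imposes at least $m(n-2)/6$ independent equalities between edges. Each has probability bounded away from one, and a union bound applies. On asymmetric graphs any procedure becomes label-independent if we first relabel both graphs canonically, and we always do so. By label-independence and exchangeability, we may compute errors with $\mo$ uniformly random and with $v^*$ replaced by an independent uniform vertex $v$.
\end{remark}

\section{An empirical Bayes nomination rule}\label{sec:rule}

The scheme $\widehat\Phi_n$ has five steps, of which only the last two involve the vertex of interest $v$. Any optimizer may be used when there are several. If a quantity below is undefined, the output is arbitrary.

\medskip\noindent\textbf{1. Embed.}
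Let $\hat d$ be the number of eigenvalues of $A$ of modulus greater than $n^{3/4}$. Let $\hat X$ be $\sqrt n$ times the matrix of corresponding orthonormal eigenvectors, with rows $\hat X_i$. Let $n\hat\Lambda$ be the diagonal matrix of these eigenvalues, and put $\hat P=\hat X\hat\Lambda\hat X^\top$. Define
\[
\hat\Sigma(x)=\bigg[\frac1n\sum_l\frac{\hat\Lambda\hat X_l\hat X_l^\top\hat\Lambda}{\upsilon(x^\top\hat\Lambda\hat X_l)}\bigg]^{-1},
\qquad
Y_i=\hat\Sigma(\hat X_i)\,\frac1n\sum_l\frac{A_{il}\hat\Lambda\hat X_l}{\upsilon(\hat P_{il})}.
\]
For smooth $f$, define the bias-corrected average
\[
\hat Ff=\frac1n\sum_i\Big[f(\hat X_i)-\frac1{2n}\tr\big(\hat\Omega_i\nabla^2f(\hat X_i)\big)\Big],
\qquad
\hat\Omega_i=\frac1n\sum_l\upsilon(\hat P_{il})\hat\Lambda^{-1}\hat X_l\hat X_l^\top\hat\Lambda^{-1}.
\]
Do the same for the second graph, using its $\hat d$ eigenvalues of largest modulus.

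\medskip\noindent\textbf{2. Align.}
Let $\psi(x)\in L^2(\R^{\hat d})$ be the function $e^{-|\cdot-x|^2}$, normalized so that $\langle\psi(x),\psi(y)\rangle=e^{-|x-y|^2/2}$. For a square matrix $R$ put
\[
D_h(R)=\hat F'\psi(R\,\cdot/h)-\hat F\psi(\cdot/h).
\]
With $h_n=1/\log n$, let $\hat R$ minimize $\|D_1(R)\|^2+\|D_{h_n}(R)\|^2$ over $\|R\|\le2$.

\medskip\noindent\textbf{3. Match the correlated vertices.}
For an injection $\tau$ from a subset of the vertices of $G_1$ to the vertices of $G_2$, set
\[
Z^\tau_{ij}=(A-\hat P)_{ij}\,(A'-\hat P')_{\tau(i)\tau(j)}
\]
for distinct $i,j\in\dom\tau$, and $Z^\tau_{ij}=0$ otherwise. Let $\hat\tau$ maximize $\|Z^\tau\|_4-n^{-1/5}|\dom\tau|$. The vertices of $G_2$ outside the range of $\hat\tau$ are the \emph{candidates}.

\medskip\noindent\textbf{4. Deconvolve near $v$.}
If $v\in\dom\hat\tau$, nominate $\hat\tau(v)$ first, order the rest arbitrarily, and stop. Otherwise put
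\[
y_i=\sqrt n\,(Y_i-Y_v),\quad y'_j=\sqrt n\,(\hat RY'_j-Y_v),\quad
\Gamma=\hat\Sigma(\hat X_v),\quad \Gamma'=\hat R\,\hat\Sigma'(\hat R^{-1}\hat X_v)\hat R^\top,
\]
and $\hat\mu=\sum_{i\notin\dom\hat\tau}\delta_{y_i}$. Among nonnegative measures carried by the support of $\hat\mu$, let $\hat\nu$ minimize
\begin{equation}\label{eq:nnls}
\int\big[\varphi_{\Gamma+\Gamma'}*(\hat\nu*\varphi_\Gamma-\hat\mu)\big]^2(y)\,e^{-|y|^2}\,dy .
\end{equation}
Give each candidate $j$ the score $\hat w_j=s_{\hat\nu,\Gamma,\Gamma'}(y'_j)$, where
\begin{equation}\label{eq:score}
s_{\nu,\Gamma,\Gamma'}(y')=\frac{\int\varphi_\Gamma(t)\,\varphi_{\Gamma'}(y'-t)\,\nu(dt)}{(\nu*\varphi_\Gamma)(0)\;(\nu*\varphi_{\Gamma'})(y')}.
\end{equation}

\medskip\noindent\textbf{5. Rank.}
Let $\hat N=\int e^{-|y|^2}\hat\mu(dy)$. Sort the candidates by increasing $|y'_j|$. Take the longest initial segment that has at most $\hat N^2$ members and total score at most $1$, and reorder this segment by decreasing score. Put the range of $\hat\tau$ at the end of the list.

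\begin{remark}
Step 3 is an exhaustive search. It can be omitted, with $\hat\tau$ empty, if the graphs are known to be conditionally independent. The main computations are then two eigendecompositions, a minimization in $d^2$ variables, and one nonnegative least squares problem.
\end{remark}

\section{VN consistency}\label{sec:cons}

The list produced by $\widehat\Phi_n$ does not depend on the level. Our main result says that it is asymptotically optimal at all large levels at once. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every model in $\mathfrak F$ and every sequence $k_n\to\infty$,
\[
L_{k_n}(\widehat\Phi_n)-L^*_{k_n}\longrightarrow0 .
\]
The same holds for every sequence $k_n\ge1$ if, for $F$-almost every $x$, the ratio $F(B(x,r))/r^2$ tends to $0$ or to $\infty$ as $r\to0$.
\end{theorem}

The second assertion covers every $F$ on the line and every discrete $F$. It also covers every $F$ that has a density on a smooth submanifold of dimension other than two.

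\medskip\noindent\textbf{Example~\ref{ex:one}, continued.}
Let $X\sim F$, $\sigma(x)^{-2}=\E[X^2/\upsilon(xX)]$ and $k_n\sim\kappa\sqrt n$. The local limit $\nu$ in Appendix~\ref{app:local} is a multiple of Lebesgue measure, so the limiting score is proportional to $\varphi_{2\sigma^2(X_v)}$. An optimal list therefore covers $|y'|\le\kappa/(2f(X_v))$. With $Z$ an independent standard normal variable,
\[
\lim_nL_{k_n}(\widehat\Phi_n)=\lim_nL^*_{k_n}=\p\Big(|Z|>\frac{\kappa}{2\sqrt2\,\sigma(X)f(X)}\Big)\in(0,1).
\]

\subsection{Global consistency}

Some condition on $F$ is unavoidable at bounded levels. The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $\liminf k_n<\infty$. There is $\epsilon>0$ such that every rule $(\Phi_n)$ satisfies
\[
\limsup_n\,\big[L_{k_n}(\Phi_n)-L^*_{k_n}\big]\ge\epsilon
\]
for some model in $\mathfrak F_d$ with $\Lambda=\Lambda'=I$ and $c=0$.
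\end{theorem}

The counterexample thus consists of two conditionally i.i.d.\ ordinary random dot product graphs, with a latent distribution that does not change with $n$. Together the two theorems give the following.

\begin{corollary}
The family $\mathfrak F$ is level-$(k_n)$ globally consistent if and only if $k_n\to\infty$. The same is true of $\mathfrak F_d$ for each $d\ge3$. The family $\mathfrak F_1$ is globally consistent at all levels.
\end{corollary}

\subsection{Behavioral inconsistency}

\noindent\textbf{Example~\ref{ex:two}, continued.}
In \cite[Section 4.2]{LLP} it is shown that no rule is level-$(n/2)$ consistent in both Case 1 and Case 2 when each block has exactly $n/2$ vertices. With i.i.d.\ labels, Theorem~\ref{thm:main} gives one rule that is consistent in both. The block sizes now differ by order $\sqrt n$, the difference is visible in each graph, and it reveals which block is which. Lemma~\ref{lem:align} extends this mechanism to every latent distribution.

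\section{Discussion}\label{sec:disc}

For dot product pairs, vertex nomination has an analogue of Stone's theorem. Symmetry of the latent distribution, changes of behavior between the graphs and unknown edge correlation can all be overcome. The obstruction in Theorem~\ref{thm:lower} is a shortage of data: the optimal order of a few similar candidates depends on a feature of $F$ that only those few vertices sample.

Our results leave open whether $\mathfrak F_2$ is globally consistent at bounded levels. They concern dense graphs on a common vertex set, and they give no rate of convergence. The alignment step uses the common vertex set in an essential way, so partial overlap will need another argument. We also do not know whether Step 3 can be replaced by a polynomial-time procedure for all $c$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

After a linear change of coordinates we may assume that $\E X_1X_1^\top=I$. By compactness, all edge probabilities are bounded away from $0$ and $1$. We index the vertices of $G_2$ by their true labels unless $\mo$ appears explicitly. Let $X$ be the matrix with rows $X_i$, and let $F_n$ be their empirical distribution. Put $E_{il}=A_{il}-P_{il}$ for $i\ne l$, $E_{ii}=0$, and
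\[
\Sigma(x)=\Big[\E\frac{\Lambda X_1X_1^\top\Lambda}{\upsilon(x^\top\Lambda X_1)}\Big]^{-1},\quad
\xi_i=\frac1{\sqrt n}\sum_lE_{il}\Lambda^{-1}X_l,\quad
g_i=\frac{\Sigma(X_i)}{\sqrt n}\sum_l\frac{E_{il}\Lambda X_l}{\upsilon(P_{il})}.
\]
The function $\Sigma$ is smooth and uniformly positive definite near $K$. Given $U$, the vectors $\xi_i$ and $g_i$ are uniformly subgaussian.

\subsection{The embeddings}

Expansions of the following kind are familiar \cite{RD,XX}. We include a proof because we need these particular remainders.

\begin{lemma}\label{lem:embed}
With probability tending to one, $\hat d=d$. There is a matrix $M$ with $M^\top M=I+O_P(n^{-1/2})$ such that
\begin{itemize}
\item[i.] $M^{-1}\hat X_i=X_i+e_i$, where $e_i=n^{-1/2}\xi_i+r_i$ and $\sum_i|r_i|^2=O_P(1/n)$;
\item[ii.] $M^\top\hat\Lambda M=\Lambda+O_P(1/n)$;
\item[iii.] $M^{-1}Y_i=X_i+n^{-1/2}g_i+\tO(1/n)$.
\end{itemize}
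The same holds for the second graph, with a matrix $M'$.
\end{lemma}

\begin{proof}
Let $P=X\Lambda X^\top$ and $W=A-P$. Then $\|W-E\|\le1$ and $\|W\|=O_P(\sqrt n)$, and a variance computation gives $X^\top WX=O_P(n)$. The $d$ nonzero eigenvalues of $P$ have order $n$, so $\hat d=d$ with probability tending to one. Let $\Pi$ and $\hat\Pi$ project onto the column spaces of $X$ and $\hat X$. The resolvent expansion of spectral projections gives
\[
\hat\Pi=\Pi+(I-\Pi)WP^++P^+W(I-\Pi)+O_P(1/n)
\]
in operator norm, where $P^+$ is the pseudoinverse. We have $P^+X=X(X^\top X)^{-1}\Lambda^{-1}$, $X^\top X/n=I+O_P(n^{-1/2})$ and $\|\Pi WX\|=O_P(\sqrt n)$. Hence
\[
\tilde X:=\hat\Pi X=X+n^{-1}EX\Lambda^{-1}+O_P(n^{-1/2})
\]
in Frobenius norm. Define $M$ by $\hat X=\tilde XM^\top$. This gives (i), and $\hat X^\top\hat X=nI$ gives the bound on $M^\top M$.

For (ii), put $\tilde\Lambda=M^\top\hat\Lambda M$. Then $\tilde X\tilde\Lambda\tilde X^\top=\hat\Pi A\hat\Pi=\tilde X\Lambda\tilde X^\top+\hat\Pi W\hat\Pi$. Since $|\tilde X-X|=O_P(1)$, we have $\tilde X^\top W\tilde X=O_P(n)$, and (ii) follows.

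For (iii), note that $e_i=\tO(n^{-1/2})$, and put $\tilde V_l=\tilde\Lambda\tilde X_l=\Lambda X_l+\Lambda e_l+\tO(1/n)$. The definition of $Y_i$ gives
\[
M^{-1}Y_i-X_i=\big(\Sigma(X_i)+\tO(n^{-1/2})\big)\,\frac1n\sum_l\frac{\tilde V_l\,(A_{il}-X_i^\top\tilde V_l)}{\upsilon(\tilde X_i^\top\tilde V_l)} .
\]
Expand the summand to first order in $(e_i,e_l)$. The zeroth-order term yields $n^{-1/2}g_i$. The remainder and the term $l=i$ contribute $\tO(1/n)$. The first-order terms have the forms
\[
\Big(\frac1n\sum_lb_{il}E_{il}\Big)e_i,\qquad \frac1n\sum_lb_{il}e_l,\qquad\frac1n\sum_lb_{il}E_{il}e_l,
\]
with bounded matrices $b_{il}$ that depend only on $U$. The first is $\tO(1/n)$ by Hoeffding's inequality. In the other two, the $r_l$ contribute $O_P(1/n)$ by Cauchy--Schwarz. The $\xi_l$ contribute $\tO(1/n)$ to the second by Hoeffding's inequality. For the third, delete from $\xi_l$ the term containing $E_{li}$, at a total cost $O(1/n)$. What is left of $\xi_l$ is independent of row $i$ given $U$, and Hoeffding's inequality again gives $\tO(1/n)$.
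\end{proof}

The rule is equivariant under orthogonal changes of coordinates in either embedding. In the analysis we therefore take $M,M'=I+O_P(n^{-1/2})$. Then $\hat P_{il}-P_{il}$ and $\hat\Omega_i-\Cov(\xi_i\mid U)$ are $\tO(n^{-1/2})$, and $\hat\Sigma\to\Sigma$ in probability, uniformly near $K$.

\subsection{Alignment without seeds}

\begin{lemma}\label{lem:align}
$\hat Q:=M^{-1}\hat RM'=I+o_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
\emph{Part 1: expansion of the criterion.}
Let $h\in\{1,h_n\}$, and let $B$ range over a fixed large ball of matrices. Put $f_B(x)=\psi(Bx/h)$, $m_h(B)=Ff_B$ and $\G_{n,h}(B)=\sqrt n(F_n-F)f_B$. Derivatives of $f_B$ of any fixed order are bounded by powers of $\log n$. The second moment bounds below apply to each derivative in $B$, so they hold uniformly in $B$ by Sobolev's inequality. In particular, $\G_{n,h}$ has $C^2$ norm $\tO(1)$.

Expand $f_B(X_i+e_i)$ to second order. After the correction in $\hat F$ is subtracted, the average of the quadratic terms is
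\[
\frac1{2n^2}\sum_i\tr\big[\nabla^2f_B(X_i)\big(\xi_i\xi_i^\top-\Cov(\xi_i\mid U)\big)\big]+\tO(n^{-3/2}).
\]
This is $\tO(n^{-3/2})$: two rows share one edge, so distinct summands have conditional covariance $\tO(1/n)$. Therefore
\begin{equation}\label{eq:Fhat}
\hat F\big(f_B\circ M^{-1}\big)=F_nf_B+\frac1n\sum_i\nabla f_B(X_i)e_i+\tO(n^{-3/2}).
\end{equation}
The middle term and its derivative in $B$ are $\tO(1/n)$, by a variance bound for the $\xi_i$ and by Cauchy--Schwarz for the $r_i$. The same holds for the second graph.

Write $Q=M^{-1}RM'$ and $\Delta_h(Q)=F_nf_{MQ}-F_nf_M$. Then $D_h(R)=\Delta_h(Q)+\tO(1/n)$. Comparing $\hat Q$ with $Q=I$ gives
\begin{equation}\label{eq:small}
\Delta_1(\hat Q)=\tO(1/n).
\end{equation}

\emph{Part 2: the sampling fluctuations have no symmetry.}
Let $\mathfrak G$ be the set of matrices that preserve $F$. It is a closed subgroup of the orthogonal group, since $\E X_1X_1^\top=I$. Let $\mathfrak g$ be its Lie algebra, and let $\mathfrak s$ be a linear complement of $\mathfrak g$ in $\R^{d\times d}$. Put $TS=\E[\nabla\psi(X_1)SX_1]$.

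We use repeatedly that convolution with a Gaussian is injective on compactly supported distributions. Thus $TS=0$ implies $\E[\nabla f(X_1)SX_1]=0$ for all smooth $f$, so that $e^{tS}$ preserves $F$ for all $t$. Hence $T$ is injective on $\mathfrak s$.

By the central limit theorem in a Hilbert--Sobolev space, $\G_{n,1}$ converges in law, in $C^2$, to a centered Gaussian field $\G$. Let $\dot\G$ be its derivative at $I$. We claim that almost surely
\begin{equation}\label{eq:generic}
\G(O)-\G(I)\notin T\mathfrak s\ \text{ for all }O\in\mathfrak G\setminus\{I\},\qquad
\dot\G H\notin T\mathfrak s\ \text{ for all }H\in\mathfrak g\setminus\{0\}.
\end{equation}
The support of the Gaussian vector $\G(O)-\G(I)$ is the closed span of the vectors $\psi(Ox)-\psi(x)$, $x\in K$.

Suppose first that $O$ moves infinitely many points of $K$. The vectors $\psi(x)$ are linearly independent, so this span has infinite dimension. We can then choose $d^2+1$ linear functionals that vanish on $T\mathfrak s$ and map $\G(O)-\G(I)$ to a nondegenerate Gaussian vector. Nondegeneracy persists in a neighborhood of $O$. Bulinskaya's lemma \cite[Chapter 6]{AW} states that a random $C^1$ map from an open subset of $\R^a$ to $\R^b$, $b>a$, whose values have uniformly bounded densities, almost surely has no zero. This proves the first assertion in a neighborhood of $O$, and countably many such neighborhoods suffice.

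Suppose next that $O\ne I$ moves only finitely many points of $K$. These points are isolated in $K$, there is at least one, and $O$ is determined by how it permutes them. So there are countably many such $O$. If $x$ is moved, then $\psi(Ox)-\psi(x)\notin T\mathfrak s$. Otherwise $f(Ox)-f(x)=\E[\nabla f(X_1)SX_1]$ for some $S$ and all smooth $f$, which fails if $f$ equals $1$ near $x$ and $0$ near the rest of $K$. Thus $\G(O)-\G(I)$ is not supported on $T\mathfrak s$, and it lies there with probability zero.

Finally, let $0\ne H\in\mathfrak g$. Some $x\in K$ has $Hx\ne0$, and so do the infinitely many points $e^{tH}x\in K$. The vectors $\nabla\psi(x)Hx$ at distinct such points are linearly independent. The first argument, applied on the unit sphere of $\mathfrak g$, completes the proof of \eqref{eq:generic}.

\emph{Part 3: a preliminary rate.}
Given any subsequence, pass to a further one and use Skorokhod's representation. We may assume that almost surely $\G_{n,1}\to\G$, $M\to I$, $\sqrt n\Delta_1(\hat Q)\to0$, and $\hat Q$ has a limit $O$. Then $m_1(O)=m_1(I)$, so $O\in\mathfrak G$. By the inverse function theorem, $\hat Q=e^Se^HO$ with $(S,H)\in\mathfrak s\times\mathfrak g$ tending to zero. Since $m_1(M\hat Q)=m_1(Me^S)$,
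\[
\sqrt n\,\Delta_1(\hat Q)=\sqrt n\,\big(TS+o(|S|)\big)+\G(O)-\G(I)+o(1).
\]
Thus $\sqrt nS$ is bounded and $\G(O)-\G(I)\in T\mathfrak s$, so $O=I$ by \eqref{eq:generic}. Consequently
\[
\sqrt n\,\Delta_1(\hat Q)=T(\sqrt nS)+\dot\G H+o(\sqrt n|S|+|H|).
\]
The linear map on the right is injective by \eqref{eq:generic}. Hence $\sqrt n|S|+|H|=O_P(\sqrt n\|\Delta_1(\hat Q)\|)$. By \eqref{eq:small}, with probability tending to one,
\[
\hat Q=e^{\hat s/n}e^{\hat\eta/\sqrt n},\qquad (\hat s,\hat\eta)\in\mathfrak s\times\mathfrak g,\qquad |\hat s|+|\hat\eta|=\tO(1).
\]

\emph{Part 4: $\hat\eta=o_P(1)$.}
Let $Q=e^{s/n}e^{\eta/\sqrt n}$ with $s\in\mathfrak s$ and $\eta\in\mathfrak g$ of size $\tO(1)$, and put $J_i=(\nabla\psi)(X_i/h)$. We have $m_h(MQ)=m_h(Me^{s/n})$ and $\E[J_1\eta X_1]=0$. So \eqref{eq:Fhat} and Taylor expansion of $m_h$ and $\G_{n,h}$ give
\begin{equation}\label{eq:lin}
nh\,D_h=\E[J_1sX_1]+\sigma_h(\eta)+\zeta_h+\tO(n^{-1/2}),
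\end{equation}
where
\[
\sigma_h(\eta)=n^{-1/2}\sum_iJ_i\eta X_i,\qquad \zeta_h=\sum_iJ_i(e_i'-e_i).
\]
Here $J_i^*J_i=I$, so $\|\sigma_h\|$ and $\|\zeta_h\|$ are $O_P(1)$.

Now take $h=h_n$ and fix $\eta\in\mathfrak g$. If $X_1\ne X_2$, then $J_1^*J_2\to0$. The event $X_1=X_2$ occurs, almost surely, only at atoms of $F$. The flow $e^{t\eta}$ preserves $F$ and so fixes every atom. Dominated convergence gives
\[
\delta_n:=\E\big[\|J_1^*J_2\|^2\,|\eta X_1|^2\big]\to0 .
\]
The summands of $\sigma_h(\eta)$ are i.i.d.\ and centered, and we draw three conclusions.
\begin{itemize}
\item[a.] $\|\sigma_h(\eta)\|^2=|\eta|^2+o_P(1)$. The diagonal terms converge to $\E|\eta X_1|^2=|\eta|^2$, and the rest has second moment $O(\delta_n)$.
\item[b.] The projection of $\sigma_h(\eta)$ on any deterministic subspace of dimension at most $d^2$ is $o_P(1)$. Indeed, its covariance operator has squared Hilbert--Schmidt norm $O(\delta_n)$.
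\item[c.] $\langle\sigma_h(\eta),\zeta_h\rangle=o_P(1)$. Indeed, $\beta=n^{-1}\sum_i|J_i^*\sigma_h(\eta)|^2$ has mean $O(\delta_n+1/n)$. Given $U$, the terms in $\xi_i,\xi_i'$ are centered with total variance $O(\beta)$. The terms in $r_i,r_i'$ are $O_P(\sqrt\beta)$ by Cauchy--Schwarz.
\end{itemize}
These statements are linear or quadratic in $\eta$, so they hold uniformly for $|\eta|\le1$. By \eqref{eq:lin},
\[
nh\,(D_h,D_1)=\tilde Ts+(\sigma_h(\eta)+\zeta_h,\,0)+o_P(1+|\eta|)
\]
for a deterministic linear map $\tilde T$ depending on $n$. The pair $(\hat s,\hat\eta)$ minimizes the norm of the left side, and comparison with $(0,0)$ shows that the minimum is $O_P(1)$. Project onto the orthogonal complement of the range of $\tilde T$. By (a) and (b) we get $\hat\eta=O_P(1)$, and then $\tilde T\hat s=O_P(1)$. By (a)--(c), the squared norm at $(\hat s,\hat\eta)$ now exceeds that at $(\hat s,0)$ by $|\hat\eta|^2+o_P(1)$. Minimality forces $\hat\eta=o_P(1)$.
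\end{proof}

\subsection{The correlated vertices}

Call a correlated vertex $i$ \emph{good} if $\hat\tau(i)=i$. Call a free vertex \emph{good} if it lies in neither the domain nor the range of $\hat\tau$. Let $\mathcal B$ be the set of vertices that are not good.

\begin{lemma}\label{lem:corr}
$|\mathcal B|=o_P(n)$.
\end{lemma}

\begin{proof}
Let $\mathbf C$ be the hollow matrix with entries $c(U_i,U_j)$, and let $\Pi_\tau$ be the coordinate projection onto the fixed points of $\tau$. We first show that
\begin{equation}\label{eq:Z}
\max_\tau\|Z^\tau-\Pi_\tau\mathbf C\Pi_\tau\|_4=\tO(n^{3/4}).
\end{equation}
Replacing $\hat P,\hat P'$ by $P,P'$ changes $Z^\tau$ by $\tO(\sqrt n)$ in Frobenius norm. After this replacement, $\E[Z^\tau\mid U]$ differs from $\Pi_\tau\mathbf C\Pi_\tau$ only at pairs transposed by $\tau$, and so by $O(\sqrt n)$ in Frobenius norm.

Each entry above the diagonal depends on at most two vertex pairs, and it shares a pair with at most two other such entries. The entries thus split into three classes of conditionally independent variables. By Hoeffding's inequality, the quadratic form of the centered matrix at a unit vector is subgaussian with a bounded constant. A union bound over a $1/4$-net of the sphere and over at most $(n+1)^n$ maps $\tau$ bounds all the operator norms by $O_P(\sqrt{n\log n})$. Now $\|Z\|_4^2\le\|Z\|\,|Z|$ gives \eqref{eq:Z}.

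Apply Jensen's inequality $(u^\top\mathbf Cu)^4\le u^\top\mathbf C^4u$ to an orthonormal eigenbasis of $\Pi_\tau\mathbf C\Pi_\tau$ in the range of $\Pi_\tau$. This gives
\[
\|\mathbf C\|_4^4-\|\Pi_\tau\mathbf C\Pi_\tau\|_4^4\ \ge\sum_{i\text{ not fixed by }\tau}(\mathbf C^4)_{ii}\ \ge\ 0 .
\]
Compare $\hat\tau$ with the identity map on the correlated vertices, for which $\Pi_\tau\mathbf C\Pi_\tau=\mathbf C$. Using \eqref{eq:Z} and $\|\mathbf C\|_4\le n$, we obtain
\begin{equation}\label{eq:two}
|\dom\hat\tau|\le n-|V_0|+o_P(n),\qquad \sum_{i\text{ not fixed by }\hat\tau}(\mathbf C^4)_{ii}=o_P(n^4).
\end{equation}
Let $(\lambda_m,\phi_m)$ be the eigenpairs of the integral operator with kernel $c$. By the law of large numbers for $U$-statistics, $n^{-3}(\mathbf C^4)_{ii}$ converges in $L^1$ to $\sum_m\lambda_m^4\phi_m(U_i)^2$. This limit is almost surely positive when $i$ is correlated, since $\int c(U_i,u)^2du=\sum_m\lambda_m^2\phi_m(U_i)^2$. So the second bound in \eqref{eq:two} shows that $\hat\tau$ fixes all but $o_P(n)$ correlated vertices. By the first bound, its domain and range contain only $o_P(n)$ other vertices.
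\end{proof}

\subsection{A formula for the performance of any scheme}

Fix $\eps\in(0,1)$. Tile $\R^d$ by cubes of side $\eps/\sqrt n$, in the coordinates actually used by the rule. For $i\in V_0$, let $a(i)$ be the set of $l\in V_0$ for which $Y_l$ lies in the same cube as $Y_i$. Define $b(i)$ in the same way from the points $\hat RY_l'$. For $v\in V_0$ put
\[
w_j^\eps=\frac{|a(v)\cap b(j)|}{|a(v)|\,|b(j)|}\quad(j\in V_0),\qquad w_j^\eps=0\quad(j\notin V_0).
\]
This is a probability vector. We write $w^\eps(\mathcal L)=\sum_{j\in\mathcal L}w^\eps_j$.

\begin{lemma}\label{lem:switch}
Let $\mathcal L$ be any set of vertices of $G_2$ chosen from the observed graphs and $v$. Uniformly over such choices,
\[
\Big|\p(v\in V_0,\ v\in\mathcal L)-\E\big[\mathbf 1\{v\in V_0\}\,w^\eps(\mathcal L)\big]\Big|\le C\eps+o(1).
\]
\end{lemma}

\begin{proof}
Let $\mathcal D=(G_1,\mo(G_2),V_0,\mo(V_0))$ and $q_{ij}=\p(\mo(i)=j\mid\mathcal D)$. The cells $a$ and $\mo(b)$ are determined by $\mathcal D$.

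For $i,m\in V_0$, consider the map on the hidden variables that exchanges $(U_i,\mo(i))$ with $(U_m,\mo(m))$. It is an involution that preserves the prior and the sets $V_0$ and $\mo(V_0)$. Each likelihood factor involving a free vertex is the product of a factor for $G_1$ and a factor for $G_2$. Each vertex of $\mo(G_2)$ keeps its latent variable. So the map multiplies the posterior density by $e^{\ell_{im}}$, where
\[
\ell_{im}=\sum_{l\ne i,m}(A_{il}-A_{ml})(\operatorname{logit}P_{ml}-\operatorname{logit}P_{il}).
\]
Bounding the total variation distance between the posterior and its image gives
\begin{equation}\label{eq:tv}
\sum_j|q_{ij}-q_{mj}|\le2\,\E[(1-e^{\ell_{im}})_+\mid\mathcal D]\le2\,\E[1\wedge|\ell_{im}|\mid\mathcal D].
\end{equation}

Let $m\in a(i)$ and $u=\sqrt n(X_m-X_i)$. By Lemma~\ref{lem:embed}(iii), $|u+g_m-g_i|\le C\eps+\tO(n^{-1/2})$, and in particular $u=\tO(1)$. The difference of logits is
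\[
n^{-1/2}u^\top\Lambda X_l/\upsilon(P_{il})+O(|u|^2/n),
\]
and the same holds with $P_{ml}$ in place of $P_{il}$. Also $A_{il}-A_{ml}=E_{il}-E_{ml}-n^{-1/2}u^\top\Lambda X_l$. Apply Hoeffding's inequality to the remainder terms, simultaneously for all pairs. Uniformly over $m\in a(i)$,
\[
\ell_{im}=-u^\top\Sigma(X_i)^{-1}(u+g_m-g_i)+\tO(n^{-1/2}),
\]
and so $|\ell_{im}|\le C\eps(1+|g_i|+|g_m|)+o_P(1)$.

Average \eqref{eq:tv} over $m\in a(i)$ and sum over $i\in V_0$. We find that averaging the rows of $q$ within cells changes $q$ by at most $n(C\eps+o(1))$ in expected entrywise $\ell^1$ norm. The same bound holds for averaging columns within the cells $\mo(b)$. For this, use the involution that exchanges two values of $\mo$ in $\mo(V_0)$, which changes only the factors for $G_2$.

Averaging is an $\ell^1$ contraction, so the two errors add. On $a\times\mo(b)$ the doubly averaged matrix equals $\E[|a\cap b|\mid\mathcal D]/(|a||b|)$. The lemma follows, since $\mo(\mathcal L)$ is determined by $(\mathcal D,v)$ and $v$ is uniform.
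\end{proof}

\subsection{The local limit and the end of the proof}\label{app:local}

Let $\hat{\mathcal L}$ and $\mathcal L^*$ be the first $k_n$ nominees of our scheme and of the Bayes scheme. Our scheme succeeds whenever $v$ is good and correlated. By Lemmas~\ref{lem:corr} and~\ref{lem:switch},
\begin{equation}\label{eq:regret}
L_{k_n}(\widehat\Phi_n)-L^*_{k_n}\le\E\big[\mathbf 1\{v\in V_0\}\,\rho_n^\eps\big]+C\eps+o(1),
\qquad \rho_n^\eps=\big(w^\eps(\mathcal L^*)-w^\eps(\hat{\mathcal L})\big)_+ .
\end{equation}
We may assume that $\p(v\in V_0)>0$, and we condition on this event. Pass to a subsequence along which the left side of \eqref{eq:regret} tends to its upper limit. We will realize a further subsequence on one probability space so that
\begin{equation}\label{eq:goal}
\lim_{\eps\to0}\limsup_n\rho_n^\eps=0\quad\text{almost surely.}
\end{equation}
Since $0\le\rho_n^\eps\le1$, the reverse Fatou lemma then proves the theorem.

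\medskip\noindent\emph{Tightness.} Put
\[
t_i=\sqrt n(X_i-X_v),\qquad N=N_v=|\{i\in V_0:|t_i|\le1\}|,\qquad
\omega_i=\frac{(1+|g_i|+|g_i'|)^{d+2}}{(1+|t_i|)^{d+1}} .
\]
The sum of $1/N_v$ over the free vertices $v$ with positions in a given cube of diameter $n^{-1/2}$ is at most $1$. Summing over a tiling by such cubes gives, for every $i$,
\begin{equation}\label{eq:cover}
\sum_{v\in V_0}\frac{(1+\sqrt n|X_i-X_v|)^{-d-1}}{N_v}\le C .
\end{equation}
The vertex $v$ is uniform and the $g_i,g_i'$ have bounded moments of all orders. So \eqref{eq:cover}, with Lemma~\ref{lem:corr} and Cauchy--Schwarz for the second bound, yields
\begin{equation}\label{eq:tight}
\frac1N\sum_{i}\omega_i=O_P(1),\qquad\frac1N\sum_{i\in\mathcal B}\omega_i=o_P(1).
\end{equation}
By Lemmas~\ref{lem:embed} and~\ref{lem:align}, uniformly in $i\in[n]$,
\begin{equation}\label{eq:y}
y_i=M(t_i+g_i-g_v)+o_P(1),\qquad y_i'=M(t_i+g_i'-g_v)+o_P(1).
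\end{equation}
Also $\Gamma-\Sigma(X_v)$ and $\Gamma'-\Sigma'(X_v)$ are $o_P(1)$.

Let $\nu_n=N^{-1}\sum_{i\in V_0}\delta_{t_i}$ and $\mu_n=N^{-1}\sum_{i\in V_0}\delta_{(t_i,g_i,g_i')}$. These random measures are tight in the vague topology by \eqref{eq:tight}. Condition on $(U,v)$. For free $i$ with $t_i$ bounded, $(g_i,g_i')$ is asymptotically $N(0,\Sigma(X_v))\otimes N(0,\Sigma'(X_v))$, uniformly in $i$, by Lyapunov's theorem. Lipschitz functions of $(g_i,g'_i)$ and of $(g_j,g'_j)$ have covariance $O(1/n)$ for $i\neq j$. Chebyshev's inequality and \eqref{eq:tight} therefore give, for compactly supported Lipschitz $f$,
\begin{equation}\label{eq:lln}
\mu_nf=\big(\nu_n\otimes N(0,\Sigma(X_v))\otimes N(0,\Sigma'(X_v))\big)f+O_P(N^{-1/2})+o_P(1).
\end{equation}

Pass to a further subsequence and use Skorokhod's representation. We may assume that $N\in\{1,2,\dots,\infty\}$, $X_v$, $g_v$, $\nu_n$, $\mu_n$ and $N^{-1}\sum_i\omega_i$ converge almost surely. We may also assume that $M\to I$, that the $o_P(1)$ terms above vanish almost surely, and that $v\notin\mathcal B$ eventually. From now on constants may depend on the sample point. By \eqref{eq:y},
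\begin{equation}\label{eq:t}
1+|t_i|\le C\,(1+|y_i|\wedge|y_i'|)\,(1+|g_i|+|g_i'|).
\end{equation}

\medskip\noindent\emph{Case 1: $N$ stays bounded.}
Fix $r$, and consider the vertices with $|y_i|\wedge|y_i'|\le r$. By \eqref{eq:t} they satisfy $\omega_i\ge c_r(1+|g_i|+|g_i'|)$ for some $c_r>0$. By \eqref{eq:tight}, there are boundedly many of them, their $t_i$, $y_i$ and $y_i'$ are bounded, and eventually all of them are good.

It follows that $w^\eps$ is eventually carried by candidates with bounded $|y_j'|$, and these have bounded rank in the ordering by distance. Moreover $\hat N\le C\sum_i\omega_i$ is bounded, so they still have bounded rank after Step 5. If $k_n\to\infty$, then eventually $w^\eps(\hat{\mathcal L})=1$ and $\rho_n^\eps=0$.

\medskip\noindent\emph{Case 2: $N\to\infty$.}
This case places no condition on $k_n$. Write $\Sigma,\Sigma'$ for the limits of $\Gamma,\Gamma'$, and let $\nu$ be the limit of $\nu_n$ translated by $-\lim g_v$. Then $\nu\ne0$ and $\int(1+|t|)^{-d-1}\nu(dt)<\infty$. The function
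\[
p(y,y')=\int\varphi_\Sigma(y-t)\,\varphi_{\Sigma'}(y'-t)\,\nu(dt)
\]
is positive and continuous, with marginals $p_1=\nu*\varphi_\Sigma$ and $p_2=\nu*\varphi_{\Sigma'}$. By \eqref{eq:y} and \eqref{eq:lln},
\begin{equation}\label{eq:limit}
\frac1N\sum_{i\in V_0}f(y_i,y_i')\to\iint fp
\end{equation}
for every continuous $f$ with $|f|\le C(1+|y|\wedge|y'|)^{-d-2}$. To pass from vague convergence to this statement, note that $|f(y_i,y_i')|/\omega_i\to0$ uniformly as $|t_i|+|g_i|+|g_i'|\to\infty$, by \eqref{eq:t}. By \eqref{eq:tight}, the limit is unchanged if vertices of $\mathcal B$ are added or removed.

Put $s(y')=p(0,y')/(p_1(0)p_2(y'))$, so that $\int s\,p_2=1$. We show that both $Nw_j^\eps$ and $N\hat w_j$ approximate $s(y_j')$.

The limit in \eqref{eq:limit} has a continuous density. So the normalized counts $|a(v)|/N$, $|b(j)|/N$ and $|a(v)\cap b(j)|/N$ differ by $o(1)$ from the integrals of $p_1$, $p_2$ and $p$ over the corresponding cubes of side $\eps$. This holds uniformly over the position and orientation of the cubes in a bounded region. Hence, for every $r$,
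\begin{equation}\label{eq:oracle}
\lim_{\eps\to0}\limsup_n\ \max_{j\in V_0,\ |y_j'|\le r}\big|Nw_j^\eps-s(y_j')\big|=0 .
\end{equation}

Next consider $\hat\nu$, and put $\Theta_n=2\Gamma+\Gamma'$ and $\Theta=2\Sigma+\Sigma'$. By \eqref{eq:limit}, $N^{-1}\hat\mu*\varphi_{\Gamma+\Gamma'}\to\nu*\varphi_\Theta$ pointwise. These functions are bounded by $C(1+|y|)^{d+1}$, so they also converge in $L^2(e^{-|y|^2}dy)$.

Since $p_1>0$, the support of $\hat\mu$ eventually meets any given open set. Approximate $\nu$ by a finitely supported measure, move its atoms to nearby points of that support, and multiply by $N$. This shows that the minimum of \eqref{eq:nnls} is $o(N^2)$. Therefore $N^{-1}\hat\nu*\varphi_{\Theta_n}\to\nu*\varphi_\Theta$ in $L^2(e^{-|y|^2}dy)$. Now
\[
\frac{(\hat\nu*\varphi_{\Theta_n})(y)}{N\varphi_{\Theta_n}(y)}=\int e^{y^\top\Theta_n^{-1}t}\,\lambda_n(dt),
\qquad\lambda_n(dt)=N^{-1}e^{-t^\top\Theta_n^{-1}t/2}\,\hat\nu(dt).
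\]
These functions of $y$ are convex, so their convergence in $L^2_{\rm loc}$ is locally uniform. By the continuity theorem for Laplace transforms, $\lambda_n$ converges weakly to $e^{-t^\top\Theta^{-1}t/2}\nu(dt)$.

Both $\Theta-\Sigma$ and $\Theta-\Sigma'$ are positive definite. So the three integrals in \eqref{eq:score}, divided by $N$, are integrals against $\lambda_n$ of bounded continuous functions that converge uniformly. They converge locally uniformly in $y'$, and hence, for every $r$,
\begin{equation}\label{eq:plugin}
\max_{j\text{ a candidate},\ |y_j'|\le r}\big|N\hat w_j-s(y_j')\big|\to0 .
\end{equation}

Let $\bar w_j=\hat w_j$ on the segment chosen in Step 5, and $\bar w_j=0$ elsewhere. The candidates with $|y_j'|\le r$ number $O(N)$, and their total score tends to $\int_{|y'|\le r}s\,p_2<1$. Also $\hat N/N$ has a positive limit. So for each $r$ the segment eventually contains all these candidates.

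Both $w^\eps$ and $\bar w$ have total mass at most one, and only $o(N)$ vertices with $|y'_j|\le r$ lie in $\mathcal B$. By \eqref{eq:oracle} and \eqref{eq:plugin},
\[
\limsup_{\eps\to0}\,\limsup_n\sum_j|w_j^\eps-\bar w_j|\le2\int_{|y'|>r}s\,p_2 ,
\]
and the right side vanishes as $r\to\infty$. Our list is ordered by nonincreasing $\bar w_j$, so $\bar w(\hat{\mathcal L})\ge\bar w(\mathcal L^*)$. Thus $\rho_n^\eps\le\sum_j|w_j^\eps-\bar w_j|$. This proves \eqref{eq:goal} and the first assertion of the theorem.

\medskip\noindent\emph{Arbitrary levels.}
Assume the condition on $F(B(x,r))/r^2$, and let $F_0=\p(X_1\in\cdot\,,\ 1\in V_0)$. By the Lebesgue--Besicovitch theorem, $F_0(B(x,r))/F(B(x,r))$ has a positive limit for $F_0$-almost every $x$. So, given $X_v=x$, either $N\to\infty$ or $\min_{i\ne v}|t_i|\to\infty$ in probability.

Include this minimum in the Skorokhod representation. In Case 1 it must diverge. The argument there shows that $|y_i|\wedge|y_i'|\to\infty$ uniformly over $i\ne v$, and then $\hat N\to1$ by \eqref{eq:tight} and \eqref{eq:t}. Eventually $w^\eps$ is the point mass at $v$, the segment in Step 5 has at most one member, and $v$ is ranked first. Thus $\rho_n^\eps=0$ at every level, and \eqref{eq:goal} holds again.\qed

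\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Choose $k$ with $k_n=k$ infinitely often. We construct a random latent distribution and bound the average excess error from below. Let $\mathbf e_1,\mathbf e_2$ be the first two standard basis vectors of $\R^d$.

\medskip\noindent\emph{A Gaussian problem.}
Let $J$ be positive definite. Draw independently a uniform $\theta\in\{1,2\}$, uniform signs $s_1,\dots,s_{k+1}$, and a uniform permutation $\pi$ of $[k+1]$. Given these, observe independent vectors
\[
z_i,\ z'_{\pi(i)}\sim N(s_iJ\mathbf e_\theta,J),\qquad i\in[k+1].
\]
The task is to list $k$ candidates for $\pi(1)$, that is, to omit one. Let $\beta_1(J)$ be the Bayes error when $\theta$ is revealed, and $\beta_0(J)$ the Bayes error when it is not. Both are continuous in $J$.

Given $\theta$, the posterior of $\pi$ is proportional to $\prod_i\cosh(\mathbf e_\theta^\top(z_i+z'_{\pi(i)}))$. Consider the data point with $z_1=\mathbf e_1+\mathbf e_2$, $z_1'=-\mathbf e_1$, $z_2'=-\mathbf e_2$, and all other vectors zero. There the posterior probability of $\pi(1)=j$ is proportional to $\cosh(1+\mathbf e_\theta^\top z_j')/\cosh(\mathbf e_\theta^\top z_j')$, so the unique least likely candidate is $j=\theta$. This persists on a neighborhood, on which both values of $\theta$ have positive likelihood. Hence $\beta_0(J)>\beta_1(J)$.

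\medskip\noindent\emph{The latent distribution.}
Work in a small open ball about $\mathbf e_1/2$, on whose closure all inner products lie in $(0,1)$. Choose in it linearly independent points $a_1,\dots,a_d$, the \emph{anchors}, and one further point $x_0$. Give the anchors distinct positive masses with sum $1/2$. Let $r_0$ be much smaller than the distances among these $d+1$ points and their distances to the boundary.

The other half of the mass is placed in stages, starting from $\mathcal X_0=\{x_0\}$. At stage $j\geq1$, choose a large $n_j$ with $k_{n_j}=k$, $n_j\ge j|\mathcal X_{j-1}|$ and $n_j^{-1/2}\le r_{j-1}/10$, and put $r_j=n_j^{-2}$.
\begin{itemize}
\item[i.] Replace each point of $\mathcal X_{j-1}$ by $\lfloor n_j/|\mathcal X_{j-1}|\rfloor$ \emph{centers} within distance $r_{j-1}$ of it. Use fixed offsets, chosen so that all centers are $n_j^{-2/5}$-separated. This is possible for large $n_j$ because $2d/5>1$.
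\item[ii.] Give each center $x$ an independent uniform coin $\theta\in\{1,2\}$, and replace it by the two points $x\pm n_j^{-1/2}\mathbf e_\theta$. These points form $\mathcal X_j$.
\end{itemize}
Split mass equally at every replacement. The stages after $j$ move a point by $O(n_j^{-2})$ in total, so the construction converges. It defines a distribution $F_{\boldsymbol\theta}$, where $\boldsymbol\theta$ is the collection of all coins, indexed by the nodes of the construction tree. With $\Lambda=\Lambda'=I$ and $c=0$, this is a model in $\mathfrak F_d$.

Take $n=n_j$. If $X_v$ is not an anchor, let $x$ be its stage-$j$ center, and let $\mathcal C$ be the set of vertices with that center. Let $\mathcal E$ be the event that $X_v$ is not an anchor and $|\mathcal C|=k+1$. There are $(1+o(1))n$ centers, so
\[
\p(\mathcal E)\to p_k:=\tfrac12\,e^{-1/2}\,2^{-k}/k!\,.
\]

\medskip\noindent\emph{A scheme that does not know $\boldsymbol\theta$.}
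On $\mathcal E$, reveal $\mathcal C$, its center, the positions and the values of $\mo$ outside $\mathcal C$, and all coins except the coin $\theta$ of this center. Then $\theta$, the stage-$j$ signs of the vertices in $\mathcal C$, and the bijection $\mathcal C\to\mo(\mathcal C)$ are still independent and uniform.

Ignoring the later displacements of the vertices in $\mathcal C$ changes the law of the graphs by $O(1/n)$ in total variation. Giving the edges inside $\mathcal C$ probability $x^\top x$ changes it by $O(n^{-1/2})$. The informative data are then the $2(k+1)$ independent rows of edges from $\mathcal C$ to its complement.

For such a row, the log-likelihood ratio of position $x+t/\sqrt n$ against position $x$ is $t^\top z-t^\top Jt/2+o_P(1)$, by Taylor expansion, where
\[
z=\frac1{\sqrt n}\sum_{l\notin\mathcal C}\frac{(A_{il}-x^\top X_l)X_l}{\upsilon(x^\top X_l)},
\qquad J=\frac1n\sum_{l\notin\mathcal C}\frac{X_lX_l^\top}{\upsilon(x^\top X_l)} .
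\]
At position $x+t/\sqrt n$, the vector $z$ is asymptotically $N(Jt,J)$. Because of the anchors, $J$ lies with probability tending to one in a fixed compact set $\mathcal J$ of positive definite matrices, and these approximations are uniform on $\mathcal J$.

The unknown parameter takes finitely many values. So the posterior probabilities converge in law to those of the Gaussian problem, and the conditional Bayes error is $\beta_0(J)+o_P(1)$. Averaging over $\boldsymbol\theta$,
\begin{equation}\label{eq:blind}
\p(\Phi_n\text{ errs},\ \mathcal E)\ge\E[\mathbf 1_{\mathcal E}\,\beta_0(J)]-o(1).
\end{equation}

\medskip\noindent\emph{A scheme that knows $\boldsymbol\theta$.}
Fix $\boldsymbol\theta$ and apply Lemma~\ref{lem:embed}, absorbing the normalizing change of coordinates into $M$ and $M'$. Uniformly in $i,l$, we have $\hat P_{ii}+\hat P_{ll}-2\hat P_{il}=|X_i-X_l|^2+o_P(1)$. So in each graph the scheme can separate the $d+1$ groups of vertices, and it can recognize each anchor by the size of its group.

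By Lemma~\ref{lem:embed}(i), the average of $\hat X_i$ over the group of $a_m$ is $Ma_m+\tO(1/n)$. This determines $M$, and likewise $M'$, up to $\tO(1/n)$. By Lemma~\ref{lem:embed}(iii), the scheme then knows $X_i+n^{-1/2}g_i$ up to $\tO(1/n)$ at every vertex of $G_1$, and the analogous quantity at every vertex of $\mo(G_2)$.

The centers are $n^{-2/5}$-separated. So with probability tending to one the scheme decides correctly whether $\mathcal E$ holds, and it finds $x$, $\mathcal C$ and $\mo(\mathcal C)$. It also obtains $J$ and each row statistic $z$ up to $o_P(1)$, since $z=J(\sqrt n(X_i-x)+g_i)+o_P(1)$.

Let $\Psi_{\boldsymbol\theta}$ use the Gaussian Bayes list for the known coin $\theta$ when it detects $\mathcal E$, and let it copy $\Phi_n$ otherwise. On $\mathcal E$ its posterior probabilities are correct up to $o_P(1)$. By dominated convergence over $\boldsymbol\theta$,
\begin{equation}\label{eq:informed}
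\p(\Psi_{\boldsymbol\theta}\text{ errs},\ \mathcal E)\le\E[\mathbf 1_{\mathcal E}\,\beta_1(J)]+o(1).
\end{equation}

\medskip\noindent\emph{Conclusion.}
Put $\epsilon=p_k\min_{\mathcal J}(\beta_0-\beta_1)>0$, which does not depend on the rule. Since $L_k^*\le L_k(\Psi_{\boldsymbol\theta})$, \eqref{eq:blind} and \eqref{eq:informed} give
\[
\liminf_j\ \E_{\boldsymbol\theta}\big[L_k(\Phi_{n_j})-L_k^*\big]\ge\epsilon .
\]
The excess error lies in $[0,1]$. By the reverse Fatou lemma, its upper limit is at least $\epsilon$ for some fixed $\boldsymbol\theta$.\qed

\end{document}
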